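# Testing Fit and Homogeneity under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a fixed design, the χ² test detects a deviation in $K$ Gaussian means once its non-centrality is of order $\sqrt K$, long before the means can be estimated. For $T$ observations collected by an arbitrary bandit policy, the available guarantee comes from confidence sets and requires order $K\log\log T$. We determine the optimal rates, up to constant factors, for all $K$ and $T$. For goodness of fit the rate is $K^{2/3}(\log T)^{1/3}$ when $K^2\le T\le e^K$, and a linear-time test attains it. For homogeneity of two populations the rate is $K\log\log T$ in the same range, so confidence sets cannot be improved upon. The exponents $2/3$ and $1$ persist when the policy is deterministic and known to the analyst.

## 1 Introduction

The classical theory of χ² tests assumes that sample sizes are fixed in advance. Under this assumption testing is much cheaper than estimation. Estimating $K$ means incurs a standardized squared error of order $K$, while a deviation of order $\sqrt K$ is already detectable (Baraud, 2002; Ingster and Suslina, 2003). The same rate governs *goodness of fit*, which compares the means with reference values, and *homogeneity*, which compares two unknown populations (Chow, 1960).

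Bandit data violate the assumption, because the number of pulls of an arm depends on the rewards. Both tests are still needed, for instance to validate a reward model on logged interactions or to decide whether the data of two users may be pooled. The general remedy is to build a confidence set that is valid under every policy, and to reject when it misses the null hypothesis (Magureanu et al., 2014; Kaufmann and Koolen, 2021). This detects deviations of order $K\log\log T$, which is the price of estimation. To our knowledge, it has been open whether any of the polynomial advantage of testing survives arbitrary adaptive sampling.

In this work, we settle the question for both tests, and the answers differ. The table gives the smallest detectable non-centrality for $K^2\le T\le e^K$. Section 3.4 covers all horizons.

| | Fixed design | Adaptive, earlier upper bound | Adaptive, optimal rate |
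|---|---|---|---|
| Goodness of fit | $\sqrt K$ | $K\log\log T$ | $K^{2/3}(\log T)^{1/3}$ |
| Homogeneity | $\sqrt K$ | $K\log\log T$ | $K\log\log T$ |

Our goodness-of-fit test cuts the rewards of each arm into short blocks, even though the means never change. Shorter blocks add noise, but they limit how much signal a policy can hide by choosing when to abandon an arm. Balancing the two effects gives the exponent $2/3$. For homogeneity, we construct null and alternative environments that generate exactly the same distribution of data.

## 2 Related work

Our work connects minimax testing with inference from adaptively collected data.

**Minimax testing.** Baraud (2002) and Ingster and Suslina (2003) treat fixed designs, and we use their χ²-divergence calculation for Gaussian mixtures. One of our three statistics is a thresholded sum of squares, a standard device for sparse signals (Fan, 1996; Collier et al., 2017). For a single sequentially sampled mean, the need for an iterated logarithm goes back to Farrell (1964).

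**Inference from adaptively collected data.** Kaufmann and Koolen (2021) bound the sum of standardized squared errors over all arms under any policy, which gives the earlier bounds in the table. Sandoval et al. (2026) and Imbens et al. (2026) construct tests of a global null that remain valid under adaptive sampling, and study sampling rules that make them powerful. Nair and Janson (2023) give randomization tests for known policies. We ask how much power can be guaranteed when the analyst has no control over the policy.

For estimating one coordinate in linear regression, Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) quantify the cost of adaptivity. Their lower bounds use non-orthogonal covariates and do not concern detection. Appendix D.1 shares with them the idea of pairing a Gaussian prior with a design steered by the running estimate. Our padding of unfinished blocks is a randomized form of the conditional error principle for adaptive trials (Müller and Schäfer, 2004).

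## 3 Methodology

We begin by defining the two testing problems. We then analyze three statistics, combine them into a goodness-of-fit test, and state the minimax rates.

### 3.1 Problem formulation

A *policy* $\pi$ repeatedly either pulls an arm or stops, and makes at most $T$ pulls. Its decisions depend on the past and on an independent random seed. The $n$-th pull of arm $a$ returns
$$Y_{a,n}=\theta_a+\eta_{a,n},$$
where the $\eta_{a,n}$ are independent $N(0,1)$ variables (the reward-stack model of Lattimore and Szepesvári, 2020, Section 4.6). The *history* is the sequence of pulled arms and observed rewards, and $N_a$ is the final number of pulls of arm $a$. A test is a possibly randomized function of the history. It knows $K$ and $T$ but not $\pi$.

**Goodness of fit.** There are $K$ arms. After subtracting the reference values, the null hypothesis is $\theta=0$. The non-centrality is
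$$\psi=\sum_{a=1}^K\psi_a,\qquad \psi_a=N_a\theta_a^2 .$$

**Homogeneity.** There are $2K$ arms, $(1,a)$ and $(2,a)$ for $a\in[K]$. The null hypothesis is $\theta_{1a}=\theta_{2a}$ for all $a$. With $0/0=0$, the non-centrality is
$$\psi=\sum_{a=1}^K\frac{N_{1a}N_{2a}}{N_{1a}+N_{2a}}(\theta_{1a}-\theta_{2a})^2 .$$
This is the non-centrality of Chow's test, in the diagonal case of the expression derived by Li et al. (2020).

In both problems $\psi$ measures the deviation on the arms that were actually pulled. It is random under an adaptive policy.

**Definition.** Fix $\delta\in(0,1/2)$. A test *separates at* $\rho>0$ if, for every policy $\pi$,
$$P_{\theta,\pi}(\text{reject})\le\delta\ \text{ for all null }\theta,\qquad P_{\theta,\pi}(\text{accept and }\psi\ge\rho)\le\delta\ \text{ for all }\theta. \tag{1}$$
The infimum of such $\rho$ over all tests is denoted by $\rho_{\rm fit}(K,T)$ or $\rho_{\rm hom}(K,T)$.

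Constants $c,C>0$, and those hidden in $\gtrsim$ and $\asymp$, depend only on $\delta$. We write $z$ for a standard normal variable, $\varphi$ for its density, and $\operatorname{ll}(x)=\log\log(e^e+x)$.

### 3.2 Test statistics for goodness of fit

A *block* $B$ of arm $a$ is an interval $(s,s+b]$ of its pull indices. It is *started* if $N_a>s$ and *finished* if $N_a\ge s+b$. The test pads the reward sequence of every arm with fresh $N(0,1)$ draws. Let $\hat z_B$ be the sum of the padded sequence over $B$, divided by $\sqrt b$.

Given the history, the unused variables $\eta_{a,n}$ with $n>N_a$ are independent standard normals. In the analysis we may therefore take them to be the padding. Then
$$\hat z_B=z_B+u_B,\qquad z_B=\frac1{\sqrt b}\sum_{n\in B}\eta_{a,n},$$
where $u_B$ lies between $0$ and $v_B:=\theta_a\sqrt b$. If $B$ is finished, $u_B=v_B$.

**Lemma 1.** *Fix a family of disjoint blocks, of which at most $M$ can be started. Let $g_B$ be deterministic functions with $\mathbb E g_B(z)=0$ and $\mathbb E g_B(z)^2\le V$. Then*
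$$\mathbb E\Big|\sum_{B\text{ started}}g_B(z_B)\Big|\le\sqrt{MV}.$$

*Proof of Lemma 1.* List the started blocks as $B_1,B_2,\dots$ in order of starting. Let $\mathcal G_j$ be generated by the seed, the history before the first reward of $B_j$, the identity of $B_j$, and all noise variables in $B_1,\dots,B_{j-1}$. For a fixed $B$, the event $\{B_j=B\}$ is determined by the seed and the noise outside $B$. On this event, so are all the listed variables. Hence $z_{B_j}$ is standard normal given $\mathcal G_j$. The summands, set to zero when $B_j$ does not exist, are martingale differences. Their sum has second moment at most $MV$. ∎

Fix an integer $H\ge1$ and a threshold $\lambda\ge1$. The *coarse* blocks of an arm are $(H2^\ell,H2^{\ell+1}]$ for $\ell\ge1$. Each is divided into $H$ *fine* blocks of length $2^\ell$. Arm $a$ starts at most $\log_2(1+N_a/H)$ coarse blocks. By concavity, at most
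$$M:=K\log_2\big(1+T/(KH)\big)$$
coarse blocks and $HM$ fine blocks are started in total.

With $f(x)=1-e^{-x^2/2}$ and $F(x)=(|x|-\lambda)_+^2$, define
$$\begin{aligned}
Z_0&=\sum_a\ \sum_{n\le\min(N_a,2H)}(Y_{a,n}^2-1),\\
Z_1&=\sum_{B\text{ fine, started}}\big(f(\hat z_B)-\mathbb Ef(z)\big),\\
Z_2&=\sum_{B\text{ coarse, started}}\big(F(\hat z_B)-\mathbb EF(z)\big).
\end{aligned}$$

Each statistic serves one class of arms. Call an arm *short* if $N_a<4H$. Call any other arm *weak* if $\psi_a<64\lambda^2$, and *strong* otherwise. Summing $\psi_a$ within classes gives $\psi=\psi_{\rm short}+\psi_{\rm weak}+\psi_{\rm strong}$. In the next three lemmas, $W_i$ is a nonnegative random variable that also satisfies $Z_i\le W_i$ when $\theta=0$.

**Lemma 2.** *We have $Z_0\ge\psi_{\rm short}/4-W_0$, where $\mathbb EW_0\le\sqrt{2\min(T,2KH)}+4$.*

*Proof of Lemma 2.* All sums run over the pulls that enter $Z_0$. Put $\psi'=\sum\theta_a^2$, so that $\psi'\ge\psi_{\rm short}/2$, and put $X=-\frac12\sum\theta_a\eta_{a,n}-\frac18\psi'$. Whether a pull enters is known before its reward is seen. Thus $e^X$ is the final value of an exponential martingale, and $\mathbb EX_+\le\mathbb Ee^X=1$. Expanding the squares gives
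$$Z_0=\sum(\eta_{a,n}^2-1)+\psi'/2-4X .$$
Take $W_0=|\sum(\eta_{a,n}^2-1)|+4X_+$ and apply Lemma 1 to blocks of length one. ∎

**Lemma 3.** *If $\lambda^2\le6H$, then $Z_1\ge c\,\psi_{\rm weak}-\sqrt{K\psi/H}-W_1$, where $\mathbb EW_1\le\sqrt{HM}$.*

*Proof of Lemma 3.* A Gaussian integral gives
$$g(v):=\mathbb Ef(z+v)-\mathbb Ef(z)=(1-e^{-v^2/4})/\sqrt2 .$$
Summing over started fine blocks,
$$Z_1=\sum\big[f(z_B+v_B)-\mathbb Ef(z+v_B)\big]+\sum g(v_B)+\sum\big[f(z_B+u_B)-f(z_B+v_B)\big].$$
Let $W_1$ be the absolute value of the first sum. Since $v_B$ is deterministic and $0\le f\le1$, Lemma 1 bounds its mean.

A started fine block of arm $a$ has length at most $N_a/H$, so $v_B^2\le\psi_a/H$. On a weak arm this is at most $384$, and hence $g(v_B)\ge cv_B^2$. The started fine blocks of such an arm cover $N_a-2H\ge N_a/2$ pulls. As $g\ge0$, the second sum is at least a constant times $\psi_{\rm weak}$.

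Only unfinished blocks contribute to the third sum, and each arm has at most one. Because $f$ is 1-Lipschitz, this sum is at least $-\sum_a\sqrt{\psi_a/H}\ge-\sqrt{K\psi/H}$. ∎

**Lemma 4.** *We have $Z_2\ge\psi_{\rm strong}/32-\psi/200-W_2$, where $\mathbb EW_2\le C\big(\sqrt M e^{-\lambda^2/4}+Ke^{-\lambda^2/2}\big)$.*

*Proof of Lemma 4.* Put $r_B=(|z_B|-\lambda)_+$. For $x\ge0$ we have $P(r_B>x)\le2e^{-\lambda^2/2}e^{-x^2/2}$. Thus $\mathbb Er_B$ and $\mathbb Er_B^4$ are at most $Ce^{-\lambda^2/2}$. Summing over started coarse blocks,
$$Z_2=\sum\big[F(z_B)-\mathbb EF(z)\big]+\sum D_B,\qquad D_B=F(z_B+u_B)-F(z_B).$$
By Lemma 1, the first sum has mean absolute value at most $C\sqrt Me^{-\lambda^2/4}$. We bound $D_B$ in three ways.

1. Convexity gives $D_B\ge-2|v_B|r_B$.
2. Nonnegativity of $F$ gives $D_B\ge-r_B^2$.
3. If $B$ is finished and $|v_B|\ge4\lambda$, then $\sqrt{F(z_B+v_B)}\ge|v_B|-2\lambda-r_B\ge|v_B|/2-r_B$. Hence $D_B\ge v_B^2/8-2r_B^2$.

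The last finished coarse block of a strong arm has length greater than $N_a/4$. It therefore has $v_B^2\ge\psi_a/4\ge16\lambda^2$, and we apply the third bound to it. To every other block we apply the first bound if $|v_B|<1$ and the second otherwise.

Next use $2r_B^2\le v_B^2/400+400r_B^4/v_B^2$. The started coarse blocks of arm $a$ have total length at most $2N_a$, so
$$\sum D_B\ge\frac{\psi_{\rm strong}}{32}-\frac{\psi}{200}-W',\qquad W'=\sum_{|v_B|<1}2|v_B|r_B+\sum_{|v_B|\ge1}\frac{400r_B^4}{v_B^2}.$$
Here $W'$ runs over all coarse blocks, started or not. Along each arm $v_B^2$ doubles from one block to the next, so both series of coefficients are geometric. Hence $\mathbb EW'\le CKe^{-\lambda^2/2}$. Let $W_2$ be $W'$ plus the absolute value of the first sum. ∎

### 3.3 Algorithm

Let $L=\log(e+T/K^{4/3})$, and define
$$\bar\rho=\begin{cases}\sqrt T,& T\le K^{4/3}&\text{(regime I)},\\ K^{2/3}L^{1/3},& T>K^{4/3},\ L\le K&\text{(regime II)},\\ K\log(eL/K),& T>K^{4/3},\ L>K&\text{(regime III)}.\end{cases}$$
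Lemma 3 requires $\psi$ to exceed both $K/H$, the cost of unfinished blocks, and $\sqrt{HM}$, the noise. The algorithm chooses $H$ to balance them.

**Algorithm 1: Padded block test**

1. **Input:** a history, $K$, $T$, and the threshold $\upsilon=C_0\bar\rho$, where $C_0$ depends only on $\delta$.
2. In regime I, set $H=T$ and $I=\{0\}$.
3. Otherwise set $H=\lceil(K/L)^{1/3}\rceil$ and $\lambda^2=1+2|\log(K/L)|$. Let $I=\{0,1,2\}$ in regime II and $I=\{0,2\}$ in regime III.
4. Pad every started but unfinished coarse block with independent $N(0,1)$ draws.
5. Reject if $Z_i>\upsilon$ for some $i\in I$.

Padding at most doubles the data, so the test uses $O(T)$ arithmetic operations and Gaussian draws.

### 3.4 Separation analysis

The upper bound for goodness of fit follows by applying Lemma 2, 3 or 4 to the class that carries the most non-centrality. The lower bounds use policies that abandon an arm before its evidence can accumulate. Full proofs are in the appendix.

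**Theorem 5 (Goodness of fit).** *For all $K,T\ge1$,*
$$\rho_{\rm fit}(K,T)\asymp\bar\rho .$$
*Algorithm 1 attains this rate for a sufficiently large $C_0$.*

**Theorem 6 (Homogeneity).** *For all $K\ge1$ and $T\ge2$,*
$$\rho_{\rm hom}(K,T)\asymp\min\{T,\ K\operatorname{ll}(T/K)\}.$$

The upper bound in Theorem 6 is the familiar confidence-set bound, and our contribution is the matching lower bound. In both theorems, the lower bounds pair each mean vector with a policy that is unfavorable for it. The next result shows that the exponents of $K$ do not rely on this freedom.

**Theorem 7 (Known policy).** *Let $K\ge1$ and $T\ge2$. For each problem there is a single deterministic policy such that any test satisfying (1) for that policy alone has*
$$\rho\gtrsim\min\{K^{2/3},T^{1/2}\}\ \text{ for goodness of fit},\qquad \rho\gtrsim\min\{K,T^{2/3}\}\ \text{ for homogeneity}.$$

Three special cases relate these rates to existing results.

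**Case 1:** For $K=1$, both rates are of order $\operatorname{ll}(T)$. This is the classical price of optional stopping.

**Case 2:** For $T\le K$, goodness of fit keeps its fixed-design rate $\sqrt T$. Homogeneity deteriorates from $\sqrt T$ to $T$, and the construction pulls each arm at most once.

**Case 3:** For $K^2\le T\le K^{O(1)}$, Algorithm 1 improves on the confidence-set guarantee by a factor $K^{1/3}$, up to logarithms. By Theorem 7, disclosing the policy improves neither worst-case rate by more than a logarithmic factor.

## 4 Conclusion

We determined the minimax separation for testing fit and homogeneity on adaptively sampled Gaussian arms. Their common fixed-design exponent $1/2$ becomes $2/3$ for the first problem and $1$ for the second.

Several questions remain. Our constants depend on $\delta$, and the noise is Gaussian with known variance. For known policies, we have not determined the logarithmic factors or the homogeneity rate for $T<K^{3/2}$. Our lower bounds also use specially constructed policies, and particular algorithms such as UCB may admit better rates.

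## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\psi$ | non-centrality on the realized design |
| $L$ | $\log(e+T/K^{4/3})$ |
| $\operatorname{ll}(x)$ | $\log\log(e^e+x)$ |
| $\varphi$ | standard normal density, with $\varphi\le0.4$ |
| $\varepsilon$ | $(1-2\delta)/5$ |
| $Q_0,Q_1$ | null and alternative mixtures of the laws $P_{\theta,\pi}$ |
| TV, KL | total variation distance and Kullback–Leibler divergence |

Divergences between $Q_0$ and $Q_1$ always refer to the laws of the history. All lower bounds use Lemma 10 of Appendix E.

## Appendix B. Proof of Theorem 5

The proof has three parts: the upper bound, a family of hard instances, and the choice of their parameters.

### B.1 Upper bound

We first check that $\mathbb EW_i\le C\bar\rho$ for all $i\in I$. In regime I this is Lemma 2.

In the other regimes $H\ge(K/L)^{1/3}$. Hence $T/(KH)\le L^{1/3}e^L$ and $M\le3KL$. Moreover $e^{-\lambda^2/2}\le\min(K/L,L/K)$, so Lemma 4 gives
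$$\mathbb EW_2\le C\min(K,L)\le C\bar\rho .$$
In regime III we have $H=1$ and $\mathbb EW_0\le2\sqrt K+4$. In regime II we have $H\le2(K/L)^{1/3}$, and
$$KLH\le2\bar\rho^2,\qquad K/H\le\bar\rho,\qquad \lambda^2\le1+6\log H\le6H .$$
Lemmas 2 and 3 then give the remaining bounds.

By Markov's inequality, for large $C_0$ the event $\mathcal E=\{W_i\le\upsilon\text{ for all }i\in I\}$ has probability at least $1-\delta$. Under the null hypothesis the test accepts on $\mathcal E$.

Now suppose that $\mathcal E$ holds and $\psi\ge C_1\upsilon$. Some class carries at least $\psi/3$.

- If it is the short class, then $Z_0\ge\psi/12-\upsilon$. In regime I every arm is short.
- If it is the strong class, then $Z_2\ge\psi/96-\psi/200-\upsilon$.
- If it is the weak class, then in regime II we have $Z_1\ge c\psi/3-\sqrt{\bar\rho\psi}-\upsilon$. In regime III this case is impossible for large $C_1$, because $\psi_{\rm weak}\le64K\lambda^2\le128\bar\rho$.

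For large $C_1$ the relevant statistic exceeds $\upsilon$, and the test rejects. ∎

### B.2 Hard instances

**Lemma 8.** *Let $k\le K$, $h$, $m$ and $R\ge4$ be positive integers, and let $u>0$. Suppose that*
$$kh\sum_{\ell=0}^{m-1}R^\ell\le T,\qquad (h-1)u+\frac{2hu}{\sqrt R}\le\varepsilon,\qquad khu^4e^{u^2}\le\varepsilon^4m. \tag{2}$$
*Then $\rho_{\rm fit}(K,T)\ge khu^2/3$.*

*Proof of Lemma 8.* Arms $1,\dots,k$ are treated independently, one after another. The other arms have mean zero and are never pulled. The schedule of an arm has $m$ stages, and stage $\ell$ consists of $h$ batches of $b_\ell=R^{\ell-1}$ pulls. The first condition in (2) keeps this within the horizon.

**The alternative.** With probability $\varepsilon$, the arm has mean $\theta_a=0$. Otherwise $\theta_a=\pm u/\sqrt{b_J}$, with a uniform sign and $J$ uniform on $[m]$.

For a batch of length $b$, let $x$ be its reward sum divided by $\sqrt b$, and let $v=\theta_a\sqrt b$. After the batch, the policy keeps the arm with probability $\min(1,e^{-2vx})$ and otherwise abandons it. In any case it abandons the arm after stage $J$, or after stage $m$ if $\theta_a=0$. For each fixed $\theta$ this is a legitimate policy. Let $Q_1$ be the resulting mixture.

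**The null.** Set $\theta=0$. Use the policy that takes each decision with its conditional probability under $Q_1$ given the history. Call the resulting law $Q_0$. The decisions then contribute nothing to the chain rule for ${\rm KL}(Q_1\|Q_0)$.

**Divergence.** Under $Q_1$, consider a batch followed by the decision to keep the arm. Relative to $\theta_a=0$, its likelihood is zero if stage $J$ has just ended. Otherwise it is
$$e^{vx-v^2/2}\min(1,e^{-2vx})=e^{-|vx|-v^2/2}.$$
This is even in $v$ and at most one. Therefore, whenever a batch of stage $\ell$ begins, the posterior of $\theta_a$ is symmetric. It gives probability zero to each level $J=j<\ell$. It gives probability at most $1/(\varepsilon m)$ to each other level, since the odds of that level against $\theta_a=0$ have not increased.

So the posterior of $v=\theta_a\sqrt{b_\ell}$ satisfies
$$|v|\le u,\qquad \mathbb Ev^2\le\frac{u^2}{\varepsilon m}\sum_{i\ge0}R^{-i}\le\frac{4u^2}{3\varepsilon m}.$$
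Let $v'$ be an independent copy of $v$. The χ²-divergence of the conditional law of the batch from the standard Gaussian law is
$$\mathbb Ee^{vv'}-1=\mathbb E\cosh(vv')-1\le\tfrac12e^{u^2}(\mathbb Ev^2)^2\le\frac{u^4e^{u^2}}{\varepsilon^2m^2}.$$
This also bounds the KL divergence. There are at most $khm$ batches, so the third condition in (2) gives ${\rm KL}(Q_1\|Q_0)\le\varepsilon^2$.

**Non-centrality.** Given $\theta_a$, the random abandonment after a batch has probability
$$1-\int\min\{\varphi(x-v),\varphi(x+v)\}\,dx\le|v|.$$
Sum this over the batches that precede the last batch of stage $J$. The total is at most
$$(h-1)u+hu\sum_{i\ge1}R^{-i/2}\le\varepsilon .$$
Hence each of the $k$ arms has $\psi_a\ge hu^2$ with probability at least $1-2\varepsilon$. By Markov's inequality, more than two thirds of them fail with probability at most $3\varepsilon$. Lemma 10 applies with $\rho=khu^2/3$. ∎

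### B.3 Choice of parameters

For $m\le k$, take $R=4$, $h=\lceil(k/m)^{1/3}\rceil$ and $u=\varepsilon/(2h)$. The last two conditions in (2) hold, and $h\le2(k/m)^{1/3}$. Whenever the first condition also holds, Lemma 8 gives
$$\rho_{\rm fit}\gtrsim k^{2/3}m^{1/3}.$$
The following choices satisfy the first condition.

- For $T=1$, take $k=m=1$.
- For $T\ge2$, take $m=1$ and $k=\min\{K,\lfloor(T/2)^{3/4}\rfloor\}$. This gives $\rho_{\rm fit}\gtrsim\min\{K^{2/3},\sqrt T\}$.
- For $T\ge4K^{4/3}$, take $k=K$ and $m=\min\{K,\lfloor\log_4(T/K^{4/3})\rfloor\}$. This gives $\rho_{\rm fit}\gtrsim K^{2/3}\min(K,L)^{1/3}$.

Together they cover regimes I and II, and regime III when $s:=L/K$ is at most any fixed constant.

When $s$ exceeds a sufficiently large constant, take
$$k=K,\quad h=1,\quad u^2=\tfrac12\log s,\quad R=\lceil4u^2/\varepsilon^2\rceil,\quad m=\lfloor L/(2\log R)\rfloor .$$
The first condition holds because $KR^m\le Ke^{L/2}\le K(e^L-e)\le T$. The second holds by the choice of $R$. Since $m\ge L/(4\log R)$, the third follows from $4u^4\log R\le\varepsilon^4\sqrt s$, which is true for large $s$. Lemma 8 gives $\rho_{\rm fit}\ge(K/6)\log s$. ∎

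## Appendix C. Proof of Theorem 6

Write $\rho^*=\min\{T,K\operatorname{ll}(T/K)\}$.

### C.1 Upper bound

We include the standard argument in order to cover every $K$ and $T$. Let $i$ range over the pulled arms, let $\bar Y_i$ be their sample means, and put $D=\sum_iN_i(\bar Y_i-\theta_i)^2$. Lemma 11 gives
$$D\le\sum_i\big(G_i+8\operatorname{ll}(N_i)\big),$$
where $G_i$ depends only on the noise of arm $i$ and $\mathbb EG_i\le C$.

Whether arm $i$ is ever pulled is independent of $G_i$, and at most $\min(T,2K)$ arms are pulled. The function $\operatorname{ll}$ is concave, and $\operatorname{ll}(n)\le2n$ for $n\ge1$. These facts give $\mathbb ED\le C\rho^*$. So $D\le\upsilon:=C\rho^*/\delta$ with probability at least $1-\delta$.

Let $\hat\psi$ be $\psi$ with sample means in place of true means. In the seminorm $(\sum_iN_ix_i^2)^{1/2}$, the distances of $\bar Y$ and $\theta$ from the null subspace are $\hat\psi^{1/2}$ and $\psi^{1/2}$. Hence $|\hat\psi^{1/2}-\psi^{1/2}|\le D^{1/2}$. The test that rejects when $\hat\psi>\upsilon$ separates at $5\upsilon$. ∎

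### C.2 Lower bound

**Lemma 9.** *For an integer $m\ge1$, put $u=\sqrt{1+\log m}$ and $R_m=\lceil1+u^2\rceil$. For one pair of arms, there are a null mixture and an alternative mixture that use at most $3R_m^{m-1}$ pulls and induce the same law of the history. Under the alternative, $\psi\ge u^2/2$ with probability at least $1/100$.*

*Proof of Lemma 9.* Let $b_\ell=R_m^{\ell-1}$, and define
$$\alpha(x)=\frac{\mathbf 1\{|x-u|\le1\}}{20m},\qquad \beta=\varphi-\alpha .$$
Since $\varphi(u+1)\ge\varphi(0)e^{-u^2-1}\ge1/(20m)$, we have $\beta\ge0$. Also $\int\alpha=1/(10m)$.

Draw $\mu$ from the uniform density $\nu$ on $[0,2u]$, and independently draw $J$ uniformly from $[m]$. Put $\mu'=\mu-u/\sqrt{b_J}$. The first arm has mean $\mu$. The second arm has mean $\mu$ under the null and $\mu'$ under the alternative. For each $(\mu,J)$, the policy has two phases.

**Phase 1.** This phase is the same under both hypotheses. At stage $\ell=1,2,\dots$, pull the first arm $b_\ell$ times and let $\bar y_\ell$ be the average of these rewards. Raise a flag with probability $\alpha(x_\ell)/\varphi(x_\ell)$, where $x_\ell=\sqrt{b_\ell}(\bar y_\ell-\mu)$. The phase ends at the first flag or after stage $J$, whichever comes first.

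Let $\tau$ be the final stage and $w=(\tau,\bar y_1,\dots,\bar y_\tau)$. Given $\tau$, the residuals within the stages are independent of $(w,\mu,J)$ and have a fixed law. They can therefore be ignored.

Let $q_0(w,\vartheta)$ be the joint density of $(w,\mu)$. Let $q_1(w,\vartheta)$ be the joint sub-probability density of $(w,\mu')$ on the event $\{\tau=J\}$. Put $q=\min(q_0,q_1)$.

**Phase 2.** Under the null, pull the second arm $b_\tau$ times with probability $(q/q_0)(w,\mu)$. Under the alternative, do so with probability $\mathbf 1\{\tau=J\}(q/q_1)(w,\mu')$. Otherwise leave it unpulled. The two phases use at most $3b_m$ pulls.

The law of $w$ is the same under both hypotheses. On the event that Phase 2 occurs, $w$ and the mean of the second arm have joint density $q$ under both. Hence the histories have the same law. Under the alternative, Phase 2 implies
$$\psi\ge(b_J/2)(u^2/b_J)=u^2/2 .$$

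**The mass of $q$.** It remains to show that $\int q\ge1/100$. On $\{\tau=\ell\}$, change variables from $\bar y_j$ to $e_j=\sqrt{b_j}(\bar y_j-\vartheta)$. In $q_0$, keep only the case that a flag ends the phase. In these coordinates,
$$\begin{aligned}
q_0&\ge\nu(\vartheta)\cdot\frac{m-\ell+1}{m}\,\alpha(e_\ell)\cdot\prod_{j<\ell}\beta(e_j),\\
q_1&=\nu\big(\vartheta+u/\sqrt{b_\ell}\big)\cdot\frac1m\,\varphi(e_\ell-u)\cdot\prod_{j<\ell}\beta\big(e_j-u\sqrt{b_j/b_\ell}\big).
\end{aligned}$$
The minimum of the two products is at least the product of the three factorwise minima. We integrate these separately.

- The first minimum has integral at least $1/2$, since the shift is at most $u$.
- The second has integral $(m-\ell+1)/(10m^2)$, since $\varphi(1)>1/20$.
- For the third, first replace $\beta$ by $\varphi$. The squared norm of the shift is at most $u^2/(R_m-1)\le1$, so the two Gaussian densities overlap in mass at least $0.6$. Restoring $\beta$ removes mass at most $0.1$ from each, which leaves at least $0.4$.

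Therefore
$$\int q\ge\frac12\cdot0.4\sum_{\ell=1}^m\frac{m-\ell+1}{10m^2}\ge\frac1{100}.\qquad∎$$

We now prove the lower bound of the theorem. Put $k=\min\{K,\lfloor T/3\rfloor\}$, and let $k_0$ be a large constant.

Suppose that $k\ge k_0$. Let $m$ be the largest integer with $3kR_m^{m-1}\le T$. Maximality gives $\log(T/(3k))\le m\log R_{m+1}\le2m^2$, so $u^2\gtrsim\operatorname{ll}(T/k)$. Run the construction of Lemma 9 independently on $k$ pairs. By Chebyshev's inequality, at least $k/200$ pairs reach Phase 2 with probability at least $1-3\varepsilon$. Lemma 10 gives
$$\rho_{\rm hom}\ge ku^2/400\gtrsim\rho^* .$$

Suppose instead that $k<k_0$. Then $\rho^*\le C\operatorname{ll}(T)$. Given a one-arm history with at most $\lfloor T/2\rfloor$ pulls, append $\lfloor T/2\rfloor$ simulated pulls of a partner arm with mean zero. The homogeneity non-centrality of the result is at least half the original goodness-of-fit non-centrality. Theorem 5 therefore gives
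$$\rho_{\rm hom}(K,T)\ge\tfrac12\rho_{\rm fit}(1,\lfloor T/2\rfloor)\gtrsim\operatorname{ll}(T).\qquad∎$$

## Appendix D. Proof of Theorem 7

A constant lower bound follows from Lemma 10 by pulling one arm, or each arm of one pair, once and moving one mean from $0$ to $\varepsilon$. We may thus assume that $K$ and $T$ exceed a large constant.

### D.1 Goodness of fit

Put $g=\lfloor\min(K^{1/3},T^{1/4})\rfloor$, $n=g^2$ and $k=\lfloor\varepsilon^2g^2/5\rfloor$. We use $k$ groups of $g$ arms and spend $n$ pulls on each group in turn. This requires at most $g^3\le K$ arms and $g^4\le T$ pulls.

Let $x_1,\dots,x_g\in\mathbb R^2$ be unit vectors whose directions are spaced $180/g$ degrees apart. Every $y\in\mathbb R^2$ satisfies $\min_j|\langle x_j,y\rangle|\le2\|y\|/g$. Under $Q_1$, each group independently draws $w\sim N(0,I_2/n)$, and its $j$-th arm has mean $\langle x_j,w\rangle$. Under $Q_0$, all means are zero.

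Before pull $t$ of a group, the posterior of $w$ under $Q_1$ is $N(\hat w_t,\Sigma_t)$, with $nI_2\preceq\Sigma_t^{-1}\preceq2nI_2$. The policy pulls the first arm that minimizes $|\langle x_j,\hat w_t\rangle|$. Since $\hat w_t$ is a ridge estimate computed from the history, this is one deterministic policy.

Given the past, the mean of the pulled arm has law $N(\mu_t,s_t)$, where
$$\frac1{2n}\le s_t\le\frac1n,\qquad \mathbb E\mu_t^2\le\frac4{g^2}\,\mathbb E\|\hat w_t\|^2\le\frac8{g^2n}.$$
The reward has conditional law $N(\mu_t,1+s_t)$, whose KL divergence from $N(0,1)$ is at most $\mu_t^2/2+s_t^2/4$. Summing over all pulls,
$${\rm KL}(Q_1\|Q_0)\le k\Big(\frac4{g^2}+\frac1{4n}\Big)\le\varepsilon^2 .$$

Because $s_t\ge1/(2n)$, a pull contributes less than $\varepsilon^2/(2n)$ to $\psi$ with probability at most $\varepsilon$. By Markov's inequality, with probability at least $1-2\varepsilon$ this happens for at most half the pulls. Then $\psi\ge k\varepsilon^2/4\gtrsim g^2$, and Lemma 10 applies. ∎

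### D.2 Homogeneity

Let $k\le K$ be the largest integer with $3k\lceil\sqrt k/\varepsilon\rceil\le T$, and put $n=\lceil\sqrt k/\varepsilon\rceil$. Then $k\asymp\min(K,T^{2/3})$. For each of $k$ pairs, draw an independent uniform sign $\sigma$. The two means are $(\sigma,\sigma)/\sqrt n$ under $Q_0$ and $(\sigma,-\sigma)/\sqrt n$ under $Q_1$.

The policy treats the pairs in turn. Let $S_j$ be the sum of the first $j$ rewards of the first arm. Call $j\in[n,2n-1]$ a *hit* if $|S_j|\le n^{-1/2}$. At the first hit, the policy leaves the first arm and pulls the second arm $n$ times. If there is no hit, it moves to the next pair after $2n-1$ pulls.

The rewards of the first arm have the same law under both mixtures. At a hit, the posterior log-odds of $\sigma$ are $2x$, where $x=S_j/\sqrt n$ and $|x|\le1/n$. The sign of the second mean thus has log-odds $2x$ under $Q_0$ and $-2x$ under $Q_1$. These two laws have KL divergence $2x\tanh x\le2/n^2$. By data processing and the chain rule,
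$${\rm KL}(Q_1\|Q_0)\le2k/n^2\le2\varepsilon^2 .$$

Given $\sigma$, we have $S_j\sim N(\sigma j/\sqrt n,\,j)$. Since $(j+1)^2/(2nj)\le2$, its density on $[-n^{-1/2},n^{-1/2}]$ is at least $\varphi(0)e^{-2}/\sqrt{2n}$. The expected number of hits of the unstopped walk is therefore at least $0.07$. Given the first hit, the expected number of later hits is at most $\sum_{i=1}^n0.8/\sqrt{ni}\le2$. So a hit occurs with probability at least $0.07/3$.

Under $Q_1$, a pair with a hit contributes at least $(n/2)(4/n)=2$ to $\psi$. The pairs are independent, so Chebyshev's inequality gives $\psi\ge ck$ with probability at least $1-3\varepsilon$. Lemma 10 completes the proof. ∎

## Appendix E. Technical lemmas

**Lemma 10.** *Let $Q_0$ be a mixture of laws $P_{\theta,\pi}$ with null $\theta$, and let $Q_1$ be any mixture of laws $P_{\theta,\pi}$. Suppose that $Q_1(\psi\ge\rho)\ge1-3\varepsilon$, and that either ${\rm TV}(Q_0,Q_1)\le\varepsilon$ or ${\rm KL}(Q_1\|Q_0)\le2\varepsilon^2$. Then no test satisfies (1), at $\rho$ or at any smaller value, for all policies in the two mixtures.*

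*Proof of Lemma 10.* By Pinsker's inequality, ${\rm TV}(Q_0,Q_1)\le\varepsilon$ in both cases. A test satisfying the first part of (1) has $Q_0(\text{accept})\ge1-\delta$. Hence
$$Q_1(\text{accept and }\psi\ge\rho)\ge1-\delta-4\varepsilon=\delta+\varepsilon,$$
which contradicts the second part of (1). ∎

**Lemma 11.** *Let $S_n$ be the partial sums of independent standard normal variables, and let $G=\sup_{n\ge1}\big(S_n^2/n-8\operatorname{ll}(n)\big)_+$. Then $\mathbb EG\le C$.*

*Proof of Lemma 11.* Apply the maximal inequality $P(\max_{n\le N}|S_n|\ge y)\le2e^{-y^2/(2N)}$ on each range $2^j\le n<2^{j+1}$. For $x>0$, this gives
$$P(G>x)\le\sum_{j\ge0}\frac{2e^{-x/4}}{\log^2(e^e+2^j)}\le Ce^{-x/4}.$$
Integrating over $x$ proves the claim. ∎
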